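# Exact Learning of $\mathcal{ELI}$ Queries under Unknown DL-Lite Ontologies

Claude

*Autonomous unpublished manuscript*

## Abstract

We study exact learning of $\mathcal{ELI}$ queries (ELIQs) when the learner does not know the DL-Lite ontology under which the oracle answers. The learner has only a pool of axioms, which contains that ontology together with $k$ false axioms. For DL-Lite with role inclusions and restricted functional roles, polynomially many membership queries and $k+2$ equivalence queries suffice to find an equivalent ontology-mediated query, and $\Omega(k)$ equivalence queries are necessary. The key is a frontier of polynomial size that works for all subontologies at once. For DL-Lite$_{\mathsf{horn}}$ with unrestricted functional roles, we obtain polynomial time learnability. It follows that in the classical dialects DL-Lite$_{\mathsf{core}}$, DL-Lite$_{\mathcal R}$ and DL-Lite$_{\mathcal F}$, the learner needs to know only the signature. In contrast, one missing axiom with an $\mathcal{ELI}$ concept on its right-hand side makes learning cryptographically hard.

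## 1 Introduction

An ontology-mediated query (OMQ) combines a database query with an ontology that supplies domain knowledge. Angluin's framework of exact learning [1] offers a way to construct such a query by interviewing a domain expert, the oracle. Funk, Jung and Lutz [12] showed that this works well for $\mathcal{ELI}$ queries (ELIQs) under DL-Lite ontologies. After one positive example, the target query can be found in polynomial time by asking only whether given individuals are answers on given ABoxes.

Their result assumes that the learner holds exactly the ontology that the expert has in mind. The purpose of this paper is to find out whether that assumption can be dropped. Suppose that the learner's ontology says that everyone who teaches is a professor, and that the expert disagrees. A "no" from the expert may then be due to the query or to the ontology. The learner cannot ask which, since the ontology is visible only through the answers to one query, and that query is unknown too.

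We give the learner a *pool* $\mathcal O_0$ of candidate axioms that contains the oracle's ontology $\mathcal O_T$. The learner must find an OMQ that has the same answers as the target $(\mathcal O_T,q_T)$ on all ABoxes. The case $\mathcal O_0=\mathcal O_T$ is the setting of [12]. At the other extreme, the classical dialects of DL-Lite [7] admit only quadratically many axioms over a given signature, so the pool may contain all of them.

Our main result concerns a dialect that includes both dialects for which [12] proves learnability. If the pool contains $k$ false axioms, then polynomially many membership queries of polynomial size and $k+2$ equivalence queries suffice. The number of equivalence queries is thus independent of the target query, and its linear dependence on $k$ is unavoidable. The learner runs in polynomial time, except that it uses an NP oracle to search for at most $k$ derivations. Evaluating a hypothesis is already NP-hard in this dialect [15]. For DL-Lite$_{\mathsf{horn}}$ with unrestricted functional roles, where finite frontiers need not exist, we give a learner that runs in polynomial time without an NP oracle.

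We also show that the pool cannot be dispensed with when right-hand sides are arbitrary $\mathcal{ELI}$ concepts. Two missing axioms give an unconditional exponential lower bound for learners with hypotheses of polynomial size. One missing axiom makes learning as hard as learning Boolean formulas, even when the target query is known.

Proofs not given in the main text can be found in the appendix.

**Related Work.** ELIQs are learnable without an ontology [8] and under known ontologies of several kinds [12, 13]. See [11] for $\mathcal{EL}^r$ ontologies and [10] for a systematic account. In particular, [13] treats a restricted form of DL-Lite$^{\mathcal F}_{\mathsf{horn}}$ using equivalence queries. Ontologies are learned in [16, 17, 19]. There the learner chooses which inclusion or query is evaluated, and so can test a candidate axiom directly. We are not aware of earlier results in which both components of an OMQ are unknown. One could learn a rewriting of the OMQ into a union of conjunctive queries [9], but such rewritings are exponential already for concept hierarchies. Theory revision with queries [14] pursues a similar goal for propositional formulas.

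Several tools below are adapted from earlier work. The frontier construction descends from [18, 8, 12], the subroutine $\mathsf{reduce}$ combines two subroutines of [12], and products are used for generalization in [9, 11]. Locating a faulty rule by testing the steps of a derivation goes back to Shapiro [20]; see also [2].

## 2 Preliminaries

**Ontologies and ABoxes.** A *role* is a role name $r$ or its inverse $r^-$. *$\mathcal{ELI}$ concepts* are built from $\top$ and concept names using $C\sqcap D$ and $\exists R.C$. The *basic concepts* are $\top$, concept names, and $\exists R$, which abbreviates $\exists R.\top$. An ontology is a finite set of *inclusions* and *constraints*. We consider two dialects. Both admit the constraints $R\sqcap S\sqsubseteq\bot$ and $\mathsf{func}(R)$. We call $R$ *functional* if the ontology contains $\mathsf{func}(R)$. In the following, $B$ and $B_i$ are basic concepts.

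*DL-Lite$^{\mathcal{HF}-}$* admits concept inclusions (CIs) $B\sqsubseteq C$ with $C$ an $\mathcal{ELI}$ concept, role inclusions (RIs) $R\sqsubseteq S$, and constraints $B_1\sqcap B_2\sqsubseteq\bot$. It has two restrictions:

- **(F1)** If $\exists R.D$ occurs in the right-hand side of a CI, then $R^-$ is not functional.
- **(F2)** If $R\sqsubseteq S$ is an RI, then neither $S$ nor $S^-$ is functional.

This dialect contains DL-Lite$^{\mathcal H}$ and DL-Lite$^{\mathcal F-}$ from [12], where the combination is also proposed. We write $\sqsubseteq^*$ for the reflexive and transitive closure of the RIs and their inverses.

*DL-Lite$^{\mathcal F}_{\mathsf{horn}}$* [4] admits CIs $B_1\sqcap\dots\sqcap B_m\sqsubseteq B$ and constraints $B_1\sqcap\dots\sqcap B_m\sqsubseteq\bot$. It has no RIs and does not restrict functional roles.

The classical dialects [7] use only CIs $B_1\sqsubseteq B_2$ and binary disjointness constraints. DL-Lite$_{\mathcal R}$ has RIs and is a fragment of the first dialect. DL-Lite$_{\mathcal F}$ has functional roles and is a fragment of the second. DL-Lite$_{\mathsf{core}}$ has neither.

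An *ABox* is a finite set of assertions $A(a)$, $\top(a)$ and $r(a,b)$. Role assertions are also called *edges*, and $r^-(b,a)$ means $r(a,b)$. The semantics is the usual one, with standard names. An ABox *respects functionality* if no individual has two $R$-successors for a functional role $R$. A *tree* is a connected ABox with a root and without cycles, where loops and parallel edges count as cycles. We write $\|X\|$ for the size of $X$.

**Queries and learning.** An *ELIQ* is an $\mathcal{ELI}$ concept or $\bot$. We identify concepts with trees, and a *match* of a concept is a homomorphism from its tree. An *example* $(\mathcal A,a)$ is *positive* for an OMQ $(\mathcal O,q)$ if $\mathcal A,\mathcal O\models q(a)$, which includes the case that $\mathcal A$ is unsatisfiable w.r.t. $\mathcal O$. Otherwise it is *negative*. When no OMQ is named, these terms refer to the target $(\mathcal O_T,q_T)$.

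The learner is given a finite signature $\Sigma$ and an ontology $\mathcal O_0\supseteq\mathcal O_T$, the *pool*. The target, the pool, all examples and all hypotheses are over $\Sigma$. A *membership query* asks whether an example is positive. An *equivalence query* asks whether a hypothesis $(\mathcal O,q)$ has the same positive examples as the target. It is answered by "yes" or by a counterexample.

*Polynomial query learnability* means that the total size of the queries asked is at all times polynomial in $|\Sigma|$, $\|\mathcal O_0\|$, $\|q_T\|$ and the size of the largest counterexample received. *Polynomial time learnability* bounds the running time in the same way.

An axiom of the pool is *false* if $\mathcal O_T$ does not entail it. The number $k$ of false axioms is not known to the learner. We may assume that $\mathcal O_T$ contains all other axioms of the pool.

**Labels and saturation.** Fix a pool $\mathcal O_0$ and let $\mathcal O\subseteq\mathcal O_0$. A *label* is $\top$, a concept name from $\Sigma$, or a subconcept of the right-hand side of a CI in $\mathcal O_0$. We allow ABoxes to contain assertions $D(a)$ for all labels $D$, and every element carries $\top$. Homomorphisms preserve labels. In a model, labels are read as concepts.

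Let $\mathcal A$ respect functionality. The *universal model* $\mathcal U_{\mathcal A,\mathcal O}$ is the closure of $\mathcal A$ under the following rules.

- **(R1)** From $(D_1\sqcap D_2)(e)$, derive $D_1(e)$ and $D_2(e)$.
- **(R2)** From $(\exists R.D)(e)$, derive $R(e,e')$ and $D(e')$.
  - In DL-Lite$^{\mathcal{HF}-}$ with $R$ not functional, $e'$ is the new element $e\cdot(R,D)$.
  - In DL-Lite$^{\mathcal{HF}-}$ with $R$ functional, $e'$ is the $R$-successor of $e$ if there is one, and otherwise the new element $eR$.
  - In DL-Lite$^{\mathcal F}_{\mathsf{horn}}$, where $D=\top$, the rule applies only if $e$ has no $R$-successor, and $e'$ is the new element $eR$.
- **(R3)** If $e$ has the concept names and the successors required by the left-hand side of a CI, label $e$ with its right-hand side.
- **(R4)** From $R(e,e')$ and an RI $R\sqsubseteq S$, derive $S(e,e')$.

The new elements are *anonymous* and form trees below the individuals, which have depth $0$. We call $\mathcal A$ *$\mathcal O$-saturated* if it contains all labels that its individuals carry in $\mathcal U_{\mathcal A,\mathcal O}$. A *subontology* of $\mathcal O$ is a subset of $\mathcal O$ with the same constraints.

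**Lemma 1.** *Let $\mathcal A$ and $\mathcal A'$ respect functionality, and let $\mathcal O'$ be a subontology of $\mathcal O$.*

1. *$\mathcal U_{\mathcal A,\mathcal O}$ respects functionality and contains $\mathcal U_{\mathcal A,\mathcal O'}$.*
2. *Every homomorphism from $\mathcal A$ to $\mathcal U_{\mathcal A',\mathcal O}$, or to a model of $\mathcal O$, extends to $\mathcal U_{\mathcal A,\mathcal O}$.*
3. *$\mathcal A$ is satisfiable w.r.t. $\mathcal O$ iff $\mathcal U_{\mathcal A,\mathcal O}$ violates no disjointness constraint. In that case, $\mathcal A,\mathcal O\models q(a)$ iff $q$ has a match at $a$ in $\mathcal U_{\mathcal A,\mathcal O}$.*
4. *$\mathcal A,\mathcal O\not\models q(a)$ iff there is a homomorphism $h$ from $\mathcal A$ to a model $\mathcal I$ of $\mathcal O$ with $h(a)\notin q^{\mathcal I}$.*
5. *Let $\mathcal A$ be $\mathcal O$-saturated and let $\mathcal A'$ result from $\mathcal A$ by deleting edges. Then $\mathcal A'$ is $\mathcal O$-saturated, and $\mathcal U_{\mathcal A',\mathcal O'}$ contains all of $\mathcal U_{\mathcal A,\mathcal O'}$ except possibly edges between individuals.*

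Compound labels are only a device of the learner. Before showing an ABox to the oracle, the learner closes it under (R1) and (R2) and then erases all compound labels. This takes polynomial time and, by Point 4, does not affect any answer.

## 3 Frontiers for All Subontologies

A frontier of $q$ w.r.t. $\mathcal O$ is a set of strict generalizations of $q$ such that every strict generalization of $q$ follows from one of them [12]. A frontier w.r.t. the pool need not be useful to the learner. For instance, $\{B\}$ is a frontier of $A$ w.r.t. $\{A\sqsubseteq B,\ B\sqsubseteq B',\ A\sqsubseteq B'\}$. If only the last axiom is true and $q_T=B'$, then $A$ is positive and $B$ is negative, and the learner stops too early.

We therefore construct a frontier that remains complete when inclusions are removed. We also replace strictness by a syntactic condition. This spares us from making $q$ minimal w.r.t. the pool, which the oracle cannot help with.

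**Definition 1.** Let $q$ be an $\mathcal O$-saturated tree with root $x_0$ that is satisfiable w.r.t. $\mathcal O$. Let $(\mathcal M,t)$ be an example that respects functionality, and let $\pi:\mathcal M\to\mathcal U_{q,\mathcal O}$ be a homomorphism with $\pi(t)=x_0$. A *section* is a homomorphism $s:q\to\mathcal U_{\mathcal M,\mathcal O}$ that maps individuals to individuals, with $s(x_0)=t$ and $\pi(s(x))=x$ for all $x$. We call $(\mathcal M,t,\pi)$ a *weakening* of $q$ if it has no section.

By Lemma 1, every weakening is satisfiable w.r.t. $\mathcal O$.

**Theorem 1.** *Let $\mathcal O$ be a subset of a DL-Lite$^{\mathcal{HF}-}$ pool and let $q$ be as in Definition 1. One can compute in polynomial time a set $\mathcal F(q)$ of weakenings of $q$ with the following property. For every subontology $\mathcal O'$ of $\mathcal O$ and every ELIQ $p$ such that*
$$q,\mathcal O'\models p(x_0)\qquad\text{and}\qquad\mathcal O\not\models p\sqsubseteq q,$$
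*some $(\mathcal M,t,\pi)\in\mathcal F(q)$ satisfies $\mathcal M,\mathcal O'\models p(t)$.*

Let $P$ be the restriction of $\mathcal U_{q,\mathcal O}$ to the elements of depth at most $1$. For labels $D,E$ and a role $S$, write $D\vdash E$ if $E(a)\in\mathcal U_{\{D(a)\},\mathcal O}$, and $S\vdash E$ if $E(a)\in\mathcal U_{\{S(a,b)\},\mathcal O}$. Fix a *basis* of $q$: a minimal set of label assertions from which, together with the edges of $q$, all labels of $q$ can be derived. A basis can be found greedily.

Every individual introduced below is a copy of an element of $P$, and $\pi$ maps it to that element.

**Step 1: Stars.** Let $x$ be an individual of $q$, and let at most one role be declared *blocked*. The *star* at $x$ has as its root a copy of $x$ with all its labels. It has a *branch* for every edge $S(x,v)\in P$ such that $S$ is not blocked. The branch is an $S$-edge from the root to the root of a fresh copy of $T(v,S)$, where

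- $T(v,S)$ is $P$ with root $v$, if $S^-$ is not functional;
- $T(v,S)$ is the star at $v$ with $S^-$ blocked, if $S^-$ is functional.

In the second case, $v$ is an individual of $q$ by (F1) and (F2).

**Step 2: Generalize.** We define a set $\mathcal F_0(x)$ for each individual $x$ of $q$, starting at the leaves. If $x$ is reached from its parent by a role $R_x$ such that $R_x^-$ is functional, we say that $R_x^-$ is *blocked at $x$*. Otherwise no role is blocked at $x$. The members of $\mathcal F_0(x)$ are obtained from the corresponding star at $x$ by one of two operations.

(A) *Drop a label.* Choose $E(x)$ in the basis. Delete from the root all labels $D$ with $D\vdash E$, and all branches whose role $S$ satisfies $S\vdash E$.

(B) *Generalize a subtree.* Choose a child $y$ of $x$, with $R(x,y)\in q$. Delete the branches for all edges $S(x,y)$ with $S\sqsubseteq^*R$.

- If $R$ is not functional, attach a copy of every member of $\mathcal F_0(y)$ to the root by an $R$-edge.
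- If $R$ is functional, attach in this way either one member of $\mathcal F_0(y)$ or none. Each choice yields a member of $\mathcal F_0(x)$.

Finally, set $\mathcal F(q)=\mathcal F_0(x_0)$.

**Example 1.** Let $\mathcal O=\{A\sqsubseteq B,\ A\sqsubseteq\exists r,\ B\sqsubseteq\exists r\}$ and let $q$ be the saturation of $\{A(x_0)\}$. The basis is $\{A(x_0)\}$. Up to redundant labels, the only member of $\mathcal F(q)$ is $B\sqcap\exists r.\exists r^-.(A\sqcap B)$. Both occurrences of $B$ and the $r$-successor are explicit, so they remain available whichever axioms are false.

Theorem 1 is the combination of the next three lemmas.

**Lemma 2.** *The construction of $\mathcal F(q)$ takes polynomial time.*

**Lemma 3.** *Every member of $\mathcal F(q)$ is a weakening of $q$.*

**Lemma 4.** *$\mathcal F(q)$ has the property stated in Theorem 1.*

## 4 Learning with False Axioms

We now use Theorem 1 to prove our main result.

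**Theorem 2.** *OMQs based on ELIQs are polynomial query learnable from DL-Lite$^{\mathcal{HF}-}$ pools, using at most $k+2$ equivalence queries. All hypotheses have size polynomial in $|\Sigma|+\|\mathcal O_0\|+\|q_T\|$. The learner runs in polynomial time apart from at most $k$ searches for a derivation of polynomial length, which can be carried out with an NP oracle.*

The learner maintains an ontology $\mathcal O$ with $\mathcal O_T\subseteq\mathcal O\subseteq\mathcal O_0$. In each round it either generalizes its query or finds a false axiom in $\mathcal O$. The initial step and the three subroutines that follow work for both of our dialects.

**Testing constraints.** The learner first asks whether $(\{\top(a)\},a)$ is positive. If so, all examples are positive and it returns $(\mathcal O_0,\top)$. Otherwise it can test satisfiability w.r.t. $\mathcal O_T$. Indeed, models are closed under disjoint union, so for a fresh individual $a$ the example $(\mathcal A\cup\{\top(a)\},a)$ is positive iff $\mathcal A$ is unsatisfiable.

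By Lemma 1(4), a constraint is false iff the ABox that spells out its violation is satisfiable. For $\mathsf{func}(R)$ this ABox is $\{R(b,c),R(b,d)\}$, and for $R\sqcap S\sqsubseteq\bot$ it is $\{R(b,c),S(b,c)\}$. For concept disjointness, it has one individual with the required concept names and one fresh successor for each required role. The learner removes all false constraints. From then on, $\mathcal O_T$ is a subontology of $\mathcal O$.

**The $\mathsf{reduce}$ subroutine.** This subroutine saturates an example under $\mathcal O$ and then alternates between deleting edges and doubling cycles. Call a positive tree *minimal* if deleting any edge, together with the subtree below it, makes it negative.

**Lemma 5.** *Let $(\mathcal A,a)$ be positive and satisfiable w.r.t. $\mathcal O$. In polynomial time with membership queries, one can compute an $\mathcal O$-saturated minimal positive tree $\mathsf{reduce}(\mathcal A,a)$ that is satisfiable w.r.t. $\mathcal O$ and has at most $\|q_T\|$ edges. One also obtains a homomorphism from this tree to $\mathcal U_{\mathcal A,\mathcal O}$ that maps individuals to individuals and the root to $a$.*

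**The $\mathsf{refute}$ subroutine.** The input is a negative example $(\mathcal A,a)$ and an ELIQ $p$ with $\mathcal O_T\models p\sqsubseteq q_T$ and $\mathcal A,\mathcal O\models p(a)$. A *derivation* for this input is a sequence of rule applications that starts from $\mathcal A$ and produces a match of $p$ at $a$ or a violation of a disjointness constraint. The subroutine finds a derivation and asks a membership query after each step.

**Lemma 6.** *There is a derivation of polynomial length, and in DL-Lite$^{\mathcal F}_{\mathsf{horn}}$ one can be found in polynomial time. Every derivation has a first step after which the example is positive, and this step applies a false inclusion.*

The subroutine removes this inclusion from $\mathcal O$ and then resets the learner's query $q$. If a *seed* $(\mathcal A_0,a_0)$ has been stored, it sets $q:=\mathsf{reduce}(\mathcal A_0,a_0)$, computed for the new $\mathcal O$. Otherwise $q$ remains $\bot$.

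**The $\mathsf{update}$ subroutine.** The input is a weakening $(\mathcal M,t,\pi)$ of the current query $q$ such that $(\mathcal M,t)$ is positive. Let $q'=\mathsf{reduce}(\mathcal M,t)$. Composing the homomorphism from Lemma 5 with $\pi$ gives a homomorphism $g:q'\to\mathcal U_{q,\mathcal O}$. The *weight* of $q$ is the number of labels on individuals and edges between individuals in $\mathcal U_{q,\mathcal O}$.

**Lemma 7.** *Let $q$ be an output of $\mathsf{reduce}$.*

1. *If the image of $g$ contains all individuals of $q$, then $q'$ has more individuals than $q$, or equally many and smaller weight.*
2. *If the image of $g$ misses an individual $y$, let $q^-$ be $q$ without the subtree at $y$. Then $(q^-,x_0)$ is negative and $q^-,\mathcal O\models q'(x_0)$.*

In the first case, $\mathsf{update}$ sets $q:=q'$. In the second case, it calls $\mathsf{refute}(q^-,x_0,q')$. Thus a failure to make progress exposes a false axiom.

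**Algorithm 1.**

```
O := the pool without its false constraints;  q := ⊥
repeat
    if q ≠ ⊥ and some (M,t,π) in F(q) is positive then
        update(M,t,π)
    else ask the equivalence query (O,q)
        on "yes":                          return (O,q)
        on positive counterexample (A,a):  store it as the seed
                                           q := reduce(A,a)
        on negative counterexample (A,a):  refute(A,a,q)
```

**Example 2.** Let the pool consist of $\mathsf{Prof}\sqsubseteq\exists\mathsf{teaches}$ and the false axiom $\exists\mathsf{teaches}\sqsubseteq\mathsf{Prof}$, and let $q_T=\mathsf{Prof}$. The learner arrives at $q=\mathsf{Prof}\sqcap\exists\mathsf{teaches}$ and may receive the negative counterexample $(\{\mathsf{teaches}(a,b)\},a)$. Adding $\mathsf{Prof}(a)$ makes this example positive, so the second axiom is removed.

*Proof of Theorem 2.* Only false axioms are removed, so $\mathcal O_T$ remains a subontology of $\mathcal O$. The query $q$ is always $\bot$ or an output of $\mathsf{reduce}$, and hence $\mathcal O_T\models q\sqsubseteq q_T$. A positive counterexample to $(\mathcal O,\bot)$ is satisfiable w.r.t. $\mathcal O$ and stays so when $\mathcal O$ shrinks. All subroutines therefore receive valid inputs, provided that positive counterexamples arise only for $q=\bot$.

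To see that they do, assume that $q\neq\bot$ and that no member of $\mathcal F(q)$ is positive. Theorem 1 with $\mathcal O'=\mathcal O_T$ and $p=q_T$ yields $\mathcal O\models q_T\sqsubseteq q$. Since $\mathcal O_T\subseteq\mathcal O$, every positive example is then positive for $(\mathcal O,q)$.

There are at most $k$ calls to $\mathsf{refute}$. Hence the oracle returns at most one positive counterexample, at most $k$ negative ones, and one "yes". While $\mathcal O$ is unchanged, Lemmas 5 and 7 allow only polynomially many updates. So the algorithm stops after polynomially many rounds, and it stops only on "yes". The bound on the size of hypotheses follows from Lemma 5. ∎

If the pool is known to be correct and a seed is given, then $\mathsf{refute}$ is never called and the final equivalence query can be omitted. This recovers the learnability result for known ontologies with a seed [12, Theorem 6]. No NP oracle is needed if the pool lies in both dialects, since $\mathsf{refute}$ may then use the derivations of the Horn dialect. Nor is it needed if universal models have polynomial size.

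## 5 Learning with Unrestricted Functional Roles

Without (F1), finite frontiers may fail to exist even for a known DL-Lite$_{\mathcal F}$ ontology [12, Theorem 3]. We show that positive counterexamples can take their place.

**Theorem 3.** *OMQs based on ELIQs are polynomial time learnable from DL-Lite$^{\mathcal F}_{\mathsf{horn}}$ pools, using membership and equivalence queries.*

The product of two universal models is in general infinite. For two trees, however, an argument in the free group shows that only polynomially many of its elements have to be made explicit. The same elements suffice for every subontology.

**Lemma 8.** *Let $\mathcal O$ be a subset of a DL-Lite$^{\mathcal F}_{\mathsf{horn}}$ pool and let $q$ be as in Definition 1. Let $p$ be a tree with root $y_0$ such that $p,\mathcal O\not\models q(y_0)$. One can compute in polynomial time a weakening $(\mathcal M,t,\pi)$ of $q$ such that, for all subontologies $\mathcal O'$ of $\mathcal O$ and all ELIQs $C$,*
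$$q,\mathcal O'\models C(x_0)\ \text{ and }\ p,\mathcal O'\models C(y_0)\qquad\text{imply}\qquad\mathcal M,\mathcal O'\models C(t).$$

*Proof of Theorem 3.* Run Algorithm 1 without the test on $\mathcal F(q)$. Suppose that a positive counterexample $(\mathcal A,a)$ arrives while $q\neq\bot$. Then $\mathcal A,\mathcal O\not\models q(a)$, so $\mathcal A$ is satisfiable w.r.t. $\mathcal O$ and we can compute $p=\mathsf{reduce}(\mathcal A,a)$. Since $p$ maps to $\mathcal U_{\mathcal A,\mathcal O}$, it meets the assumption of Lemma 8. The resulting weakening is positive, by the case $\mathcal O'=\mathcal O_T$ and $C=q_T$, and we pass it to $\mathsf{update}$. The number of rounds is bounded as before, and $\mathsf{refute}$ runs in polynomial time by Lemma 6. ∎

For many dialects, the learner can construct a pool itself.

**Corollary 1.** *Given only the signature $\Sigma$, OMQs based on ELIQs are*

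1. *polynomial time learnable if the ontology is in DL-Lite$_{\mathsf{core}}$ or DL-Lite$_{\mathcal F}$;*
2. *polynomial query learnable with $O(|\Sigma|^2)$ equivalence queries if the ontology is in DL-Lite$_{\mathcal R}$;*
3. *polynomial query learnable if the ontology is in DL-Lite$^{\mathcal{HF}-}$ and the right-hand sides of its CIs have size at most a fixed constant.*

Point 3 covers the DL-Lite$^{\mathcal H}$ and DL-Lite$^{\mathcal F-}$ ontologies that are in the normal form of [12].

## 6 Limits of Learnability

We first show that false axioms have to be paid for with equivalence queries. The first two proofs in this section use the adversary method of [1].

**Theorem 4.** *For all $\ell,c\ge1$ and $m\ge2$, there is a pool of $2\ell cm$ inclusions between concept names with the following property. For every learner, there is a target with $k=2\ell c$ on which the learner asks at least $\ell$ equivalence queries or at least $m^c-1$ queries in total. The target query is a conjunction of concept names.*

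With $\ell=1$ and $m=2$, a learner that uses only membership queries needs exponentially many of them. Now suppose that a learner asks a number of queries bounded by a polynomial of degree $d$. Taking $c=d+1$ and $m$ large shows that it needs $k/(2d+2)$ equivalence queries. The linear bound in Theorem 2 is thus optimal up to a constant factor.

We next consider axioms that are missing from the learner's ontology. When the ontology is known, one may assume that it is in normal form [12], since the learner can introduce names for subconcepts. Our last two results show that this fails for unknown ontologies.

**Theorem 5.** *For every $n$, there are a set $\mathcal O_n$ of disjointness constraints and $2^n$ targets*
$$(\mathcal O_n\cup\{B_1\sqsubseteq C,\ B_2\sqsubseteq C\},\ C)$$
*of size $O(n)$ with the following property. For every learner, even one that knows $\mathcal O_n$, the queries asked on some target contain at least $2^n-1$ edges in total. Each counterexample has constant size or is the tree of the hypothesis query.*

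This rules out polynomial query learners whose hypotheses have size polynomial in that of the target, as those of Sections 4 and 5 do.

The final result needs no disjointness constraints and allows any form of hypothesis that can be evaluated efficiently. Angluin and Kharitonov [3] proved that Boolean formulas are not polynomially predictable with membership queries if any one of the following is intractable: inverting RSA, factoring Blum integers, or deciding quadratic residuosity modulo a composite.

**Theorem 6.** *Under any of these assumptions, OMQs $(\{B\sqsubseteq C\},q)$ with $C$ and $q$ being $\mathcal{ELI}$ concepts are not learnable in polynomial time using membership and equivalence queries and hypotheses that can be evaluated in polynomial time. This holds for a fixed signature, for $B$ a concept name that does not occur in $C$, and even if $q$ is given to the learner.*

Given a pool of such axioms that contains the right one, the same targets are learnable in polynomial time by Theorem 2, because the universal models have polynomial size. The proof of Theorem 6 views an OMQ as a monotone Boolean function, in the spirit of [5].

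## 7 Outlook

It remains open whether the NP oracle in Theorem 2 can be avoided, already for DL-Lite$_{\mathcal R}$. We also do not know whether OMQs with DL-Lite$_{\mathsf{horn}}$ ontologies can be learned from the signature alone when conjunctions have unbounded length. The missing axiom in Theorem 6 uses inverse roles, and it would be interesting to know whether a single missing axiom without them is easier to handle. Finally, one could restrict the examples to a data signature that omits some symbols of the ontology.

## A Additional Preliminaries

The *facts at* an element are its labels and the edges incident to it. We use two observations throughout.

**(O1)** *A rule applied to a label or an element that is anonymous never adds a label to the parent of that element, except through the edge that created the element.* More precisely, (R1)–(R3) applied at an anonymous child $e'$ of $e$ add no fact at $e$. In the Horn dialect, this holds because (R2) does nothing when a successor exists. In DL-Lite$^{\mathcal{HF}-}$, conditions (F1) and (F2) imply that $S^-$ is not functional for any edge $S(e,e')$. So (R2), applied at $e'$, never selects $e$.

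**(O2)** *The facts at a given element of depth $d$ can be derived in time polynomial in $\|\mathcal A\|+\|\mathcal O_0\|+d$.* By (O1), it suffices to apply the rules at the individuals, at the elements on the path to the given one, and to the edges incident to these elements. In particular, saturation, the relation $\vdash$ and the ABox $P$ can be computed in polynomial time.

*Proof of Lemma 1.*

1. For functional $R$, rule (R2) creates an $R$-successor only if there is none. A new element has only one neighbor. By (F2), rule (R4) adds no edge that is functional in either direction. Hence functionality is respected. The element chosen in (R2) does not depend on the inclusions, which gives the containment.

2. We use induction on rule applications. In the case of (R2), the image of $e$ has an $R$-successor that satisfies $D$. We map a new element $e'$ to this successor. If $e'$ is not new, then $R$ is functional, and so the image of $e'$ already is this successor. The other rules are immediate.

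3. All labels hold in $\mathcal U_{\mathcal A,\mathcal O}$ when they are read as concepts. Hence $\mathcal U_{\mathcal A,\mathcal O}$ satisfies $\mathcal A$, all inclusions and all functionality assertions. By Point 2, every match and every violation of disjointness transfers to all models of $\mathcal A$ and $\mathcal O$.

4. For "only if", take the identity. For "if", extend $h$ by Point 2. Then $\mathcal U_{\mathcal A,\mathcal O}$ has no violation and no match of $q$ at $a$, and Point 3 applies.

5. Saturatedness follows from Point 2. The individuals carry the same labels in both universal models. By (O1), the anonymous tree below an individual depends only on its labels and on the roles for which it has a successor in the ABox. Having fewer successors can only enlarge that tree. ∎

## B Proofs for Section 3

Two adjacent elements of $\mathcal U_{q,\mathcal O}$ are joined by one *generating* edge, which comes from $q$ or from (R2). All other edges between them are derived from it by (R4). By (F2), only the generating edge can be functional in some direction. Also by (F2), if $R$ or $R^-$ is functional, then $S\sqsubseteq^*R$ implies $S=R$.

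*Proof of Lemma 2.* The recursion in the definition of a star follows only generating edges of $q$. It never turns back, since the inverse of the last role is blocked. So it visits each individual of $q$ at most once and makes at most one copy of $P$ for each directed edge of $P$. A star thus has size at most $N=O(\|P\|^2)$.

Let $b(x)$ be the number of basis labels on $x$, and let $y$ range over the children of $x$. Then
$$|\mathcal F_0(x)|\le b(x)+\sum_y(1+|\mathcal F_0(y)|),$$
and hence $|\mathcal F_0(x)|\le\|q\|$. Each member of $\mathcal F_0(y)$ is copied into exactly one member of $\mathcal F_0(x)$. The total size $\sigma(x)$ of $\mathcal F_0(x)$ therefore satisfies
$$\sigma(x)\le\|q\|\cdot O(N+\|q\|)+\sum_y\sigma(y),$$
which gives a polynomial bound. All tests in the construction take polynomial time by (O2). ∎

*Proof of Lemma 3.* Let $(\mathcal M,t,\pi)\in\mathcal F(q)$. By construction, $\pi$ is a homomorphism to $P\subseteq\mathcal U_{q,\mathcal O}$.

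We check that $\mathcal M$ respects functionality. The ABox $P$ does, and a copy of $P$ is entered only by a role whose inverse is not functional. If a star or a member of some $\mathcal F_0(y)$ is entered by a role with a functional inverse, then that inverse is blocked. Operation (B) replaces a functional branch by at most one edge.

Now assume that $s$ is a section. Suppose that $s(x)$ is the root of a copy of a member of $\mathcal F_0(x)$, as is the case for $x=x_0$. Suppose also that this member was obtained by (B) from $R(x,y)\in q$. Then $\mathcal M$ has an edge $S(s(x),s(y))$ with $S\sqsubseteq^*R$ and $\pi(s(y))=y$. All branches of this kind were deleted. So $s(y)$ is the root of a copy of a member of $\mathcal F_0(y)$.

Descending in this way, we reach an $x$ such that $e=s(x)$ is the root of a member obtained by (A), say for the basis label $E(x)$. Since $s$ is a homomorphism, $E(e)\in\mathcal U_{\mathcal M,\mathcal O}$.

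In this dialect, every rule derives its conclusion from a single fact. Trace $E(e)$ backwards. By (O1), we see only facts at $e$ until one of three cases occurs.

- *We reach a label $D(e)\in\mathcal M$.* Then $D\vdash E$. All such labels were deleted. The case $D=\top$ is also impossible, as it would make $E(x)$ redundant in the basis.

- *We reach an edge $S(e,e')\in\mathcal M$.* Then $S\vdash E$, so this edge is not a branch. It must be the copy of the edge of $q$ between $x$ and its parent. Then $E(x)$ follows from the edges of $q$ alone, which contradicts the minimality of the basis.

- *We reach a label $D(e)$ derived by (R2) from $(\exists R.D)(e')$, where $R(e',e)\in\mathcal M$ and $R$ is functional.* Then $D\vdash E$. Let $x'=\pi(e')$. Since $R(x',x)$ is functional, it is a generating edge and $x'$ is not anonymous. Hence $R(x',x)\in q$. By Lemma 1(2), $x'$ carries $\exists R.D$ in $\mathcal U_{q,\mathcal O}$.

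  A label on one individual contributes to labels on another only through (R2), along functional edges. By (F1), $R^-$ is not functional. As $q$ is a tree, no label on $x$ contributes to a label on $x'$. So $(\exists R.D)(x')$ follows from the basis without $E(x)$. Then so do $D(x)$ and $E(x)$, again contradicting minimality.

Hence there is no section. ∎

*Proof of Lemma 4.* Since $q$ is satisfiable, $p\neq\bot$. By merging successors along functional roles, we may assume that $p$ respects functionality. Let $g$ be a match of $p$ at $x_0$ in $V=\mathcal U_{q,\mathcal O'}$. As $V\subseteq\mathcal U_{q,\mathcal O}$, all facts of $V$ that involve only elements of depth at most $1$ belong to $P$.

Write $p_z$ for the subtree of $p$ at $z$. We say that a rooted ABox $T$ *accepts* $z$ if $p_z$ has a match at the root of $T$ in $\mathcal U_{T,\mathcal O'}$. By Lemma 1(2), such a match carries over to every ABox of the construction that contains a copy of $T$.

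*Claim 1. Let $z'$ be a child of $z$ via $S$, and let $g(z)$ be an individual. Then $T(g(z'),S)$ accepts $z'$.*

We use induction on the height of $z'$. Let $v=g(z')$.

Suppose first that $S^-$ is not functional, so that $T(v,S)$ is $P$ with root $v$. The subtree of $V$ below an element of depth $1$ is generated by the labels of that element. The element has these labels in $P$, and has no functional successor there. Hence $\mathcal U_{P,\mathcal O'}$ contains a copy of $V$, and $g$ provides the match.

Suppose now that $S^-$ is functional. The root of $T(v,S)$ carries all labels of $v$. Each child $z''$ of $z'$ is attached by a role $S'\neq S^-$, because $p$ respects functionality. So the edge $S'(v,g(z''))$ has a branch, and the induction hypothesis applies to it. This proves Claim 1.

Call $z$ *good* if $x=g(z)$ is an individual and the following two conditions hold:

(a) $E(z)\in\mathcal U_{p,\mathcal O}$ for every basis label $E(x)$.

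(b) For every child $y$ of $x$, with $R(x,y)\in q$, there is a good child $z'$ of $z$ that is attached by a role $S\sqsubseteq^*R$ and satisfies $g(z')=y$.

Suppose that the root of $p$ is good. Then the edges and basis labels of $q$ map to $\mathcal U_{p,\mathcal O}$, root to root. By Lemma 1(2), so does all of $q$, and thus $\mathcal O\models p\sqsubseteq q$. Hence the root of $p$ is not good. As no role is blocked at $x_0$, the next claim completes the proof.

*Claim 2. Let $x=g(z)$ be an individual, where $z$ is not good and no child of $z$ is attached by the role blocked at $x$. Then some member of $\mathcal F_0(x)$ accepts $z$.*

We use induction on the height of $z$.

Suppose that (a) fails for $E(x)$. Then no concept name $A$ on $z$ satisfies $A\vdash E$, and no role $S$ that leads to a child of $z$ satisfies $S\vdash E$. Operation (A) for $E(x)$ thus keeps all labels and branches that $z$ needs. By Claim 1, the resulting member accepts $z$.

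Suppose that (b) fails for $R(x,y)$. We use operation (B) for $y$, which keeps all labels of the root. Call a child $z'$ of $z$ *critical* if $g(z')=y$ and its role $S$ satisfies $S\sqsubseteq^*R$. The branches needed by the other children are kept, and Claim 1 applies to them.

Let $z'$ be critical, with role $S$. Then $z'$ is not good. If $R^-$ is blocked at $y$, then $S=R$, and so $z'$ has no child attached by $R^-$. By induction, some member of $\mathcal F_0(y)$ accepts $z'$. Moreover, $S(x,y)\in V$ is derived from $R(x,y)$ by RIs of $\mathcal O'$. The same RIs yield an $S$-edge to that member once it is attached by an $R$-edge.

If $R$ is not functional, then all members of $\mathcal F_0(y)$ are attached. If $R$ is functional, then every critical child is attached by $R$, so there is at most one, and we choose the member that it needs. ∎

## C Proofs for Section 4

*Proof of Lemma 5.* Let $n$ be the number of edges of $q_T$. Saturate $\mathcal A$ under $\mathcal O$ and keep only the connected component of $a$. The result is still positive and satisfiable w.r.t. $\mathcal O$. To *minimize* an example, repeatedly delete an edge and everything that becomes disconnected from the root, as long as the example stays positive. This preserves saturatedness and satisfiability.

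A minimized example $\mathcal B$ has at most $n$ edges. To see this, fix a match of $q_T$ in $\mathcal U_{\mathcal B,\mathcal O_T}$. Each edge between individuals that the match uses is derived from a single edge of $\mathcal B$. By Lemma 1(5), any other edge of $\mathcal B$ could be deleted without destroying the match.

Minimize the example. As long as the current example $\mathcal B$ has a cycle, choose an edge $r(b,c)$ on a simple cycle. Let $\mathcal B'$ consist of two copies of $\mathcal B$, in which the two copies of $r(b,c)$ are replaced by $r((b,0),(c,1))$ and $r((b,1),(c,0))$. Its root is the first copy of the root of $\mathcal B$.

The projection $\mathcal B'\to\mathcal B$ is a homomorphism that maps the $R$-successors of each individual bijectively to those of its image. So $\mathcal B'$ respects functionality and is saturated and satisfiable w.r.t. $\mathcal O$. Under $\mathcal O_T$, both copies of an individual have the same anonymous tree as the original. A match of the tree $q_T$ can therefore be lifted from the root downwards, and $\mathcal B'$ is positive. We continue with its minimization $\mathcal B''$.

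The projection $\mathcal B''\to\mathcal B$ is surjective on edges, since otherwise an edge of $\mathcal B$ could have been deleted. It is then also surjective on individuals. It is not bijective on both. If it were, the chosen cycle would lift to a closed walk, whereas each of its lifts changes the copy exactly once. So the number of individuals plus edges increases in every round. This number is at most $2n+1$, and the process ends with a tree. Composing the projections gives the required homomorphism. ∎

*Proof of Lemma 6.* As $(\mathcal A,a)$ is negative, $\mathcal A$ respects functionality. By Lemma 1(3), $\mathcal U_{\mathcal A,\mathcal O}$ contains a match of $p$ at $a$ or a violation of a disjointness constraint. A match uses at most $\|p\|$ elements, each of depth at most $\|p\|$. By (O2), it has a derivation of polynomial length. It remains to bound the depth of a violation.

In DL-Lite$^{\mathcal{HF}-}$, a violation consists of two facts at one element $e$. Choose $e$ of minimal depth. Every rule has a single premise. So each proper anonymous ancestor of $e$ carries a pair of labels from which the two facts are derived within its subtree. If two such ancestors had the same pair, we could replay the derivation from the lower one at the upper one and obtain a violation at smaller depth. The depth of $e$ is thus at most quadratic in the number of labels.

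In the Horn dialect, the labels of an anonymous element $eR$ and the subtree below it depend only on $R$. A violation can therefore be found by inspecting the individuals and, in breadth-first order, one anonymous element for each role.

Matches in the Horn dialect can also be found in polynomial time; compare [6]. An anonymous element has the form $bw$, where $b$ is an individual and $w$ is a *reduced* word of roles, meaning that it has no factor $RR^-$. Suppose that a match sends a node $z$ of $p$ to $bw$. Consider the path to $z$ from its last ancestor that is mapped to an individual. The word along this path reduces to $w$ by cancelling factors $RR^-$. So at most $\|\mathcal A\|\cdot\|p\|^2$ anonymous elements can occur in matches at $a$. We compute the facts at these elements by (O2) and evaluate the tree $p$ bottom-up.

Finally, let $\mathcal A=\mathcal A_0,\dots,\mathcal A_m$ be any derivation. All $\mathcal A_i$ respect functionality. The last example is positive, because $\mathcal O_T$ has the same constraints as $\mathcal O$ and entails $p\sqsubseteq q_T$. Suppose that the step from $\mathcal A_i$ to $\mathcal A_{i+1}$ applies (R1), (R2) or an inclusion of $\mathcal O_T$. Then every homomorphism from $\mathcal A_i$ to a model of $\mathcal O_T$ extends to $\mathcal A_{i+1}$. By Lemma 1(4), such a step keeps a negative example negative. Hence the first step that yields a positive example applies a false inclusion. ∎

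*Proof of Lemma 7.* Let $h:q'\to\mathcal U_{\mathcal M,\mathcal O}$ be the homomorphism from Lemma 5, so that $g=\pi\circ h$ on individuals. We extend $g$, $h$ and $\pi$ to universal models by Lemma 1(2).

For Point 1, assume that $q'$ does not have more individuals than $q$. Then $g$ is a bijection between the individuals of $q'$ and those of $q$. It maps the facts counted by the weight of $q'$ injectively to those counted by the weight of $q$. If the weights were equal, then $g^{-1}$ would be a homomorphism from $q$ to $\mathcal U_{q',\mathcal O}$. Then $h\circ g^{-1}$ would be a section of $(\mathcal M,t,\pi)$, which is impossible.

For Point 2, note that $y\neq x_0$ and that $q^-$ is negative by the minimality of $q$. The image of $g$ is connected, contains $x_0$ and misses $y$. It therefore avoids the whole subtree of $\mathcal U_{q,\mathcal O}$ at $y$. By Lemma 1(5), $g$ is a homomorphism to $\mathcal U_{q^-,\mathcal O}$. ∎

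## D Proofs for Section 5

*Proof of Lemma 8.* The assumption on $p$ implies that $p$ is satisfiable w.r.t. $\mathcal O$. Let $\Pi$ be the connected component of $t=(x_0,y_0)$ in the direct product $\mathcal U_{q,\mathcal O}\times\mathcal U_{p,\mathcal O}$. Each pair carries the labels common to its two components.

Call a pair *parallel* if it has the form $(eR,e'R)$ with both components anonymous. Its only $R^-$-successor is $(e,e')$. All its other neighbors have the form $(eRS,e'RS)$. So the parallel pairs form trees that hang from the remaining pairs, and the remaining pairs form a connected set that contains $t$. Let $\mathcal M$ be the restriction of $\Pi$ to the non-parallel pairs and their neighbors. Let $\pi$ be the first projection.

We bound the size of $\mathcal M$. Read words of roles as elements of the free group over the role names. For an individual $x$ of $q$ or of $p$, let $\gamma(x)$ be the word along the path from the root to $x$. Both universal models are trees without parallel edges. Hence every walk from the root to an element $xw$ has the value $\gamma(x)w$. It follows that every pair $(xw,yw')\in\Pi$ satisfies $\gamma(x)w=\gamma(y)w'$, that is,
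$$\gamma(y)^{-1}\gamma(x)=w'w^{-1}.$$

The words $w$ and $w'$ are reduced. If the pair is not parallel, then they do not end in the same role, and so $w'w^{-1}$ is reduced as well. The pair is then determined by $x$, $y$ and a position in the reduced form of $\gamma(y)^{-1}\gamma(x)$. There are thus polynomially many non-parallel pairs, each of polynomial depth and with polynomially many neighbors. By (O2), we can compute $\mathcal M$ by a search from $t$.

The ABox $\mathcal M$ respects functionality because both factors do. A section, composed with the extension of the second projection, would map $q$ to $\mathcal U_{p,\mathcal O}$, root to root. This contradicts the assumption on $p$. So $(\mathcal M,t,\pi)$ is a weakening.

Now let $C$ have matches at the roots of $\mathcal U_{q,\mathcal O'}$ and $\mathcal U_{p,\mathcal O'}$. Pairing them gives a match in $\Pi$. This match can leave $\mathcal M$ only through a parallel pair $d=(eR,e'R)$ of $\mathcal M$. The labels of an anonymous element depend only on its last role. So $d$ carries all labels that $eR$ has in $\mathcal U_{q,\mathcal O'}$. Moreover, the only edge at $d$ in $\mathcal M$ is its $R^-$-edge. Hence the tree below $d$ in $\mathcal U_{\mathcal M,\mathcal O'}$ contains a copy of the tree below $eR$ in $\mathcal U_{q,\mathcal O'}$. Replacing each image $(eRv,e'Rv)$ by $dv$ gives a match of $C$ at $t$ in $\mathcal U_{\mathcal M,\mathcal O'}$. ∎

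*Proof of Corollary 1.* For Points 1 and 2, let the pool consist of all $O(|\Sigma|^2)$ axioms of the dialect and apply Theorems 3 and 2.

For Point 3, the pool has to satisfy (F1) and (F2). Using the satisfiability test from Section 4, the learner determines the set $\Phi$ of roles $R$ such that $\{R(b,c)\}$ is satisfiable w.r.t. $\mathcal O_T$ and $\{R(b,c),R(b,d)\}$ is not. By Lemma 1(4), these are exactly the satisfiable roles that are functional in $\mathcal O_T$.

For each unsatisfiable role $R$, replace $\mathsf{func}(R)$ in $\mathcal O_T$ by $\exists R\sqcap\exists R\sqsubseteq\bot$. The result is an equivalent DL-Lite$^{\mathcal{HF}-}$ ontology whose functional roles are those in $\Phi$. It is contained in the pool that consists of $\mathsf{func}(R)$ for $R\in\Phi$, all disjointness constraints, and all inclusions that obey the size bound, (F1) and (F2). This pool has polynomial size, and Theorem 2 applies. ∎

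## E Proofs for Section 6

*Proof of Theorem 4.* The signature consists of $\ell$ disjoint *blocks*. A block has concept names $Z$ and $A_{i,h}$, for $1\le i\le c$ and $h\in\mathbb Z_m$. The names $A_{i,h}$ with the same $i$ form a *group*. For each block, the pool contains all inclusions
$$A_{i,h}\sqsubseteq A_{i,h+1}\qquad\text{and}\qquad A_{i,h}\sqsubseteq Z.$$

A *key* of a block is a set that contains exactly one name from each of its groups. A target is given by choosing one key in each block. Its ontology omits the $2\ell c$ inclusions whose left-hand side belongs to a chosen key, and all of these are false. Its query is the conjunction of the chosen keys and of all names $Z$.

Under such an ontology, each name in a group entails the key name of that group. It entails $Z$ unless it is itself the key name. Let $X$ be the set of names asserted for $a$ in $\mathcal A$. Then $(\mathcal A,a)$ is positive iff $X$ meets every group and there is no block in which $X$ coincides with the chosen key.

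The adversary keeps a set of candidate keys for each block, initially all $m^c$ of them. It may also *reveal* a block by fixing its key.

- On a membership query, it discards from each unrevealed block the key with which $X$ coincides there, if any. All remaining targets then agree on the answer.
- On an equivalence query, it picks an unrevealed block and a candidate key $w$ for it. Let $X$ consist of $w$ and of all names from the other blocks. If the hypothesis accepts $X$, the adversary reveals the block with key $w$. Otherwise it discards $w$. In both cases, $X$ is a counterexample for all remaining targets.

Each query discards at most one candidate per block, and only equivalence queries reveal blocks. After fewer than $\ell$ equivalence queries and fewer than $m^c-1$ queries in total, some unrevealed block still has two candidates. These give two inequivalent targets that are consistent with all answers. ∎

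*Proof of Theorem 5.* Let $\mathcal O_n$ consist of $B_1\sqcap B_2\sqsubseteq\bot$ and $A_{i,0}\sqcap A_{i,1}\sqsubseteq\bot$ for $1\le i\le n$. For $w\in\{0,1\}^n$, the target with key $w$ uses
$$C_w=\exists r.(A_{1,w_1}\sqcap\dots\sqcap A_{n,w_n}).$$

Call $(\mathcal A,a)$ *trivial* if $\mathcal A$ violates $\mathcal O_n$ or contains $B_1(a)$ or $B_2(a)$. Trivial examples are positive for all targets. A non-trivial example is positive for key $w$ iff some $r$-successor of $a$ carries all names $A_{i,w_i}$. Each successor does so for at most one $w$.

The adversary declares exactly the trivial examples to be positive and discards the keys that disagree. Each example thus costs it at most one key per edge.

We have to show that it can answer every equivalence query $(\mathcal O,q)$ in this way. It first tries the following ABoxes, with answer individual $a$:

- $\{\top(a)\}$;
- $\{B_i(a)\}$ and $\{\top(a),B_i(b)\}$, for $i=1,2$;
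- $\{\top(a),D(b),D'(b)\}$, for each $D\sqcap D'\sqsubseteq\bot$ in $\mathcal O_n$.

If the hypothesis disagrees with the adversary on one of them, that example is returned. Otherwise, by the satisfiability test from Section 4, $\mathcal O$ entails $\mathcal O_n$ and both $B_i$ are satisfiable w.r.t. $\mathcal O$. Moreover, $\mathcal O\models B_i\sqsubseteq q$ for $i=1,2$.

Hence $q$ is satisfiable w.r.t. $\mathcal O$, and its tree does not violate $\mathcal O_n$. Its root does not carry $B_1$, since then $\mathcal O\models B_2\sqsubseteq B_1$ and $B_2$ would be unsatisfiable. Likewise, it does not carry $B_2$. So the tree of $q$ is a non-trivial example. It is positive for the hypothesis, and the adversary returns it.

As long as the learner's queries contain fewer than $2^n-1$ edges in total, two inequivalent targets remain. ∎

*Proof of Theorem 6.* Let $\psi$ be an unknown Boolean formula of size at most $N$ over $x_1,\dots,x_n$. By Spira's theorem [21], it has an equivalent formula of depth $O(\log N)$. Push negations to the leaves and treat the negative literals as new variables $\bar x_i$. This gives a monotone formula $\psi'$. Following the standard dual-rail encoding, let
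$$\varphi=\bigvee_i(x_i\wedge\bar x_i)\ \vee\ \Bigl(\psi'\wedge\bigwedge_i(x_i\vee\bar x_i)\Bigr).$$
On assignments with $\bar x_i=\neg x_i$ for all $i$, the formula $\varphi$ agrees with $\psi$. On all other assignments, its value does not depend on $\psi$.

Number the variables of $\varphi$ by words of $e=\lceil\log_2 2n\rceil$ bits. Allow gates $\wedge$, $\vee$, "left input" and "right input". By padding with the last two kinds of gate, we can write $\varphi$ as a complete binary tree of depth $d=O(\log(nN))$, where $d$ depends only on $n$ and $N$. We identify its nodes with words $u\in\{0,1\}^{\le d}$. We can arrange that each leaf $u$ reads the variable whose number $\iota(u)$ is given by the last $e$ bits of $u$.

*The query.* The signature is $\{A,B,r,s_0,s_1,s_2\}$. Let $X_i=\exists s_2.\cdots\exists s_2.A$, with $i$ quantifiers. For a leaf $u=u_1\cdots u_d$, put
$$Q_u=\exists s_{u_d}^-.\cdots\exists s_{u_1}^-.\exists r^-.X_{\iota(u)}.$$
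For an inner node $u$, put $Q_u=\exists s_0.Q_{u0}\sqcap\exists s_1.Q_{u1}$. The query is $q=\exists r.Q_\varepsilon$. It does not depend on $\psi$.

*The axiom.* We define a set $G_u$ of concepts for each node $u$. For a leaf, $G_u=\{\top\}$. For an inner node and $b\in\{0,1\}$, let $H_b$ be the conjunction of all $\exists s_b.D$ with $D\in G_{ub}$. Let
$$L_0=H_0\sqcap\exists s_1.Q_{u1},\qquad L_1=\exists s_0.Q_{u0}\sqcap H_1.$$
Then $G_u$ depends on the gate at $u$ as follows.

| Gate | $\wedge$ | $\vee$ | left input | right input |
|---|---|---|---|---|
| $G_u$ | $\{H_0\sqcap H_1\}$ | $\{L_0,L_1\}$ | $\{L_0\}$ | $\{L_1\}$ |

Let $C$ be the conjunction of all $\exists r.D$ with $D\in G_\varepsilon$. Each $G_u$ is used at most once, so $C$ has polynomial size.

*The answers.* A universal model of $\mathcal A$ and $\{B\sqsubseteq C\}$ is obtained by attaching a copy of the tree $C$ to each individual that carries $B$. An example $(\mathcal A,a)$ defines an assignment $\alpha$, in which variable $i$ is true iff $X_i$ has a match at $a$ in $\mathcal A$. The attached trees create no further matches of $X_i$ at $a$.

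Suppose that $B(a)\in\mathcal A$. In the tree attached to $a$, call the roots of the members of $G_u$ the *$u$-nodes*. We claim that if $u$-nodes exist, then one of them satisfies $Q_u$ iff the subformula at $u$ is true under $\alpha$.

The only incoming edge of a $u$-node comes from its parent. For a leaf $u$, the path in $Q_u$ must therefore return to $a$, where it tests $X_{\iota(u)}$. For an inner node $u$, the $s_b$-successors of a $u$-node are either the $ub$-nodes or the root of a copy of $Q_{ub}$, and the latter always satisfies $Q_{ub}$. The claim now follows by induction from the definition of $G_u$.

A match of $Q_\varepsilon$ that starts at an individual cannot leave $\mathcal A$. Leaving would require a forward $r$-edge, and $Q_\varepsilon$ uses $r$ only in the inverse direction. Consequently, $(\mathcal A,a)$ is positive iff

- $q$ has a match at $a$ in $\mathcal A$, or
- $B(a)\in\mathcal A$ and $\varphi(\alpha)=1$.

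*The reduction.* By this description, a membership query to the OMQ can be answered in polynomial time with at most one membership query to $\psi$. For $x\in\{0,1\}^n$, let $\mathcal A_x$ consist of $B(a)$ and an $s_2$-path from $a$ on which $A$ marks the literals that are true under $x$. As $\mathcal A_x$ has no $r$-edges, $(\mathcal A_x,a)$ is positive iff $\psi(x)=1$.

A hypothesis for the OMQ thus defines a hypothesis for $\psi$ that can be evaluated in polynomial time. Any counterexample $x$ to the latter gives the counterexample $(\mathcal A_x,a)$ to the former. A polynomial time learner for these OMQs would therefore learn Boolean formulas in polynomial time from membership and equivalence queries. Replacing equivalence queries by random samples [1] would make Boolean formulas polynomially predictable with membership queries, contrary to [3]. ∎
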